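\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{A characterization of proper two-point scoring rules for minimum information copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A minimum information copula has two normalizing functions, which are rarely available in closed form. Chen and Sei found a proper score on pairs of observations that is generally homogeneous, and so does not involve these functions. They asked which other scores have both properties and whether some are more accurate. In this paper, we find all such scores that use one or two observations, without assuming that the score is local or smooth. With one observation, only trivial scores exist. With two, the scores are exactly the binary proper scoring rules for the matching of the observed coordinates, and locality follows from a weak continuity condition. This fails for three observations. For one-parameter models, we also compute the best accuracy over all differentiable scores in the two-point class. An explicit score is fully efficient for Gaussian copulas, whereas in another model the best efficiency tends to zero exponentially in the parameter.
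\end{abstract}

\section{Introduction}

A minimum information copula has the largest entropy among the copulas with given values of finitely many moments. In two dimensions its density is \cite{BW}
\begin{align}\label{eq:model}
c_\theta(x,y)=\exp\left(\theta^\top h(x,y)+a_\theta(x)+b_\theta(y)\right).
\end{align}
The normalizing functions $a_\theta$ and $b_\theta$ are defined through integral equations, so one would like to estimate $\theta$ without computing them.

For a normalizing constant, the Hyv\"arinen score \cite{Hyv} solves the corresponding problem, and proper local scores are characterized in \cite{PDL,DLP}. For normalizing functions, Chen and Sei \cite{CS} introduced general homogeneity, which is invariance under multiplication of the density by $\lambda(x)\mu(y)$. Their main theorem says that one two-point score, the conditional Kullback--Leibler (KL) score, is generally homogeneous and proper. The underlying conditioning argument goes back to \cite{Kal,LQ}. Sei and Yano \cite{SY} developed conditional inference for any number of variables and observations. In a related model on permutations, Mukherjee and Tagami \cite{MT} proved that the pairwise estimator is asymptotically normal, and that it matches the maximum likelihood estimator at $\theta=0$.

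These works on dependence models study particular scores. Chen and Sei \cite[Sections 4.1 and 6]{CS} also raised questions about the whole class. They suspected that no local one-point score is generally homogeneous and proper. They asked for all multi-point scores with these properties, whether one of Hyv\"arinen type exists, and whether some are more accurate than theirs.

In this paper, we answer these questions for scores on one and two observations. The main result, Theorem~\ref{thm:main}, replaces the theorem of \cite{CS} by a necessary and sufficient condition. Its sufficiency is the classical construction of proper scores from concave functions \cite{Sav,GR}. The new part is necessity. It does not follow from the classical theory, because the laws of two independent observations do not form a convex set; see \cite{CFMW} for this difficulty with multi-observation losses. In contrast to \cite{PDL,DLP}, locality is a conclusion here. The characterization then gives an exact formula for the best accuracy of two-point scores (Theorem~\ref{thm:best}).

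Section~2 fixes notation for copulas, and Section~3 does so for scores. Section~4 proves the nonexistence of one-point scores and the characterization of two-point scores. Section~5 treats the accuracy of the estimators, and Section~6 lists what remains open.

Like \cite{CS}, we consider only bivariate distributions.

\section{Minimum information copulas}

\subsection{Copulas}

We write $z=(x,y)$. ``Almost everywhere'' (a.e.) refers to Lebesgue measure, and ``smooth'' means $C^\infty$ up to the boundary.

\begin{definition}[Densities]
Let $\cP$ be the set of probability densities $q$ on $[0,1]^2$ that are positive and locally Lipschitz on $O\times O$, where $O$ is $(0,1)$ with finitely many points removed. The set $O$ may depend on $q$. A density whose two marginals are uniform is a copula density.
\end{definition}

The class $\cP$ contains the positive smooth densities, the positive step densities on finite grids and the Gaussian copula densities. We use the following known existence theorem.

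\begin{theorem}[\cite{BLN}; see also {\cite[Theorem 1]{SY}}]\label{thm:scaling}
If $\log q$ is bounded and measurable on $[0,1]^2$, there are positive measurable functions $\lambda,\mu$ such that $\lambda(x)\mu(y)q(x,y)$ is a copula density.
\end{theorem}

We call this density the scaling of $q$. The equation $1/\lambda(x)=\int q(x,y)\mu(y)\dd y$ and its counterpart for $\mu$ show that $\log\lambda$ and $\log\mu$ are bounded. They also show that the scaling is smooth if $q$ is smooth, and a step function if $q$ is one. The corresponding uniqueness statement is also known and has a short proof.

\begin{lemma}\label{lem:unique}
If $p,q\in\cP$ are copula densities and $q=p\,e^{a(x)+b(y)}$, then $p=q$ a.e.
\end{lemma}

\begin{proof}
The marginals agree, so $\iint(q-p)\{\arctan a(x)+\arctan b(y)\}\dd x\dd y=0$. The integrand is positive wherever $p\ne q$.
\end{proof}

\subsection{Rectangles}

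Let $\cR$ be the set of rectangles $R=(x^1,x^2,y^1,y^2)\in[0,1]^4$ with $x^1<x^2$ and $y^1<y^2$. For a function $g$ and a density $q$, put $g^{ij}=g(x^i,y^j)$ and
\begin{gather*}
\Box g(R)=g^{11}+g^{22}-g^{12}-g^{21},\\
q^+=q^{11}q^{22},\qquad q^-=q^{12}q^{21},\qquad \pi_q(R)=\frac{q^+}{q^++q^-}.
\end{gather*}
Two independent observations from $q$ are opposite corners of a rectangle. Given that rectangle, $\pi_q$ is the probability that they lie on its increasing diagonal. It is unchanged when $q$ is multiplied by $\lambda(x)\mu(y)$. In the model (\ref{eq:model}), we have $c_\theta^+/c_\theta^-=\exp(\theta^\top\Box h)$.

\section{Scoring rules}

\subsection{Scores}

The next two definitions are those of \cite{CS}, stated for a class $\cM\subset\cP$ on which the expected scores are finite.

\begin{definition}[Scores and propriety]
An $m$-point score on $\cM$ is a real function $S(z^1,\dots,z^m,q)$, $q\in\cM$, such that
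\[
S(p,q)=\int S(z^1,\dots,z^m,q)\prod_{i=1}^m p(z^i)\,\dd z^1\cdots\dd z^m
\]
converges absolutely for all $p,q\in\cM$. It is proper relative to a subclass if $S(p,q)\ge S(p,p)$ for all $p,q$ in the subclass. It is strictly proper relative to the subclass if, in addition, equality forces $p=q$ a.e. When no subclass is named, we mean $\cM$.
\end{definition}

Averaging over the orderings of $z^1,\dots,z^m$ does not change $S(p,q)$. We therefore take all scores to be symmetric in the observations. For $m=2$, let $S^+(R,q)$ and $S^-(R,q)$ be the scores of the pairs $\{(x^1,y^1),(x^2,y^2)\}$ and $\{(x^1,y^2),(x^2,y^1)\}$, respectively. Put
\[
L_q(R,t)=tS^+(R,q)+(1-t)S^-(R,q).
\]
Then
\begin{align}\label{eq:expected}
S(p,q)=2\int_\cR(p^++p^-)\,L_q(R,\pi_p(R))\,\dd R.
\end{align}

\subsection{Homogeneity}

\begin{definition}[General homogeneity]
A score is generally homogeneous if $S(\cdot,q')=S(\cdot,q)$ whenever $q,q'\in\cM$ and $q'(x,y)=\lambda(x)\mu(y)q(x,y)$ for positive functions $\lambda,\mu$.
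\end{definition}

We extend such a score to unnormalized densities by $S(\cdot,Cq)=S(\cdot,q)$ for $C>0$.

\begin{definition}[Invariant classes]
A class $\cM\subset\cP$ is invariant if it contains the density proportional to $\lambda(x)\mu(y)q(x,y)$ for all $q\in\cM$ and all positive smooth $\lambda,\mu$.
\end{definition}

Examples are $\cP$, the class of positive smooth densities, and the class generated by a single model (\ref{eq:model}). A score that is proper for all densities, as required in \cite{CS}, is proper on every invariant class on which its expectations are finite.

\begin{example}[Conditional KL score \cite{CS}]
The score given by $S^+=-\log\pi_q$ and $S^-=-\log(1-\pi_q)$ is generally homogeneous and proper. It is also local: it uses $q$ only at the points $(x^i,y^j)$ formed from the observed coordinates.
\end{example}

\section{The class of generally homogeneous proper scores}

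\subsection{One-point scores}

We first confirm that one observation is not enough. Say that a one-point score has range $\delta$ if $S(z,q)=S(z,q')$ whenever $q$ and $q'$, normalized or not, agree within distance $\delta$ of $z$ in the maximum norm. A score that depends on $q$ only through its value and derivatives at $z$ has range $\delta$ for every $\delta>0$.

\begin{theorem}\label{thm:one}
Let $S$ be a generally homogeneous one-point score on $\cM$. Assume one of the following.
\begin{enumerate}
\item[(a)] The class $\cM$ is invariant and $S$ is proper.
\item[(b)] The class $\cM$ consists of all positive smooth densities, $S$ has range $\delta<1/8$, and $S$ is proper relative to the copula densities in $\cM$.
\end{enumerate}
Then $S(\cdot,q)=S(\cdot,p)$ a.e.\ for all $p,q\in\cM$.
\end{theorem}

\begin{proof}
(a) Put $\Delta=S(\cdot,q)-S(\cdot,p)$. Propriety at the density proportional to $\lambda\mu p$ gives $\iint\Delta\,p\,\lambda\mu\ge0$ for all positive smooth $\lambda(x)$ and $\mu(y)$. By dominated convergence this also holds for indicators of intervals, so $\Delta\ge0$ a.e. Now exchange $p$ and $q$.

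(b) By a partition of unity, it suffices to treat $q=pe^g$, where $g$ is smooth and supported in a closed square $B$ of side less than $1/2-4\delta$. Let $N$ and $I\times J$ be the closed $\delta$- and $2\delta$-neighborhoods of $B$ in $[0,1]^2$. The intervals $I$ and $J$ have length less than $1/2$. Hence there are smooth $\chi,\omega:[0,1]\to(0,1]$, each with integral $1/2$, such that $\chi=1$ on $I$ and $\omega=1$ on $J$.

Fix positive smooth $\lambda,\mu$. Let $f=\lambda\mu p$ have marginals $f_1(x)$, $f_2(y)$ and total mass $F$. Put
\begin{gather*}
\chi_\varepsilon=\chi+\varepsilon\{F(1-\chi)-f_1\},\qquad
\omega_\varepsilon=\omega+\varepsilon\{F(1-\omega)-f_2\},\\
p'(x,y)=\varepsilon f(x,y)+2\chi_\varepsilon(x)\{1-\omega(y)\}+2\{1-\chi(x)\}\omega_\varepsilon(y).
\end{gather*}
Since $\int\chi_\varepsilon=\int\omega_\varepsilon=(1-\varepsilon F)/2$, both marginals of $p'$ equal $1$. For small $\varepsilon>0$, $p'$ is therefore a positive smooth copula density, and it equals $\varepsilon f$ on $I\times J$. Let $q'$ be the scaling of $p'e^g$.

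By homogeneity and the range condition, $S(\cdot,q')-S(\cdot,p')$ equals $\Delta$ on $N$, and both functions vanish off $N$. Thus
\[
0\le S(p',q')-S(p',p')=\varepsilon\iint\Delta\,p\,\lambda\mu,
\]
and we conclude as in (a).
\end{proof}

Part (a) is a form of the convex level set argument of elicitation theory \cite{LPS}. Part (b) shows that a local score gains nothing from knowing that the marginals are uniform. Some locality is needed there, as is shown by minus the logarithm of the scaling of $q$.

\subsection{Two-point scores}

The following theorem is our main result. Recall that $\beta$ is a supergradient of a concave function $G$ at $t_0$ if $G(t_0)$ is finite and $G(t)\le G(t_0)+\beta(t-t_0)$ for all $t$.

\begin{theorem}\label{thm:main}
Let $\cM$ be an invariant class and let $S$ be a generally homogeneous two-point score on $\cM$. The following are equivalent.
\begin{enumerate}
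\item[(i)] $S$ is proper.
\item[(ii)] For all $p,q\in\cM$, we have $L_q(R,\pi_p(R))\ge L_p(R,\pi_p(R))$ for a.e.\ $R$.
\item[(iii)] There is a measurable $G:\cR\times(0,1)\to[-\infty,\infty)$, concave in its second argument, such that for every $q\in\cM$ and a.e.\ $R$,
\begin{align}\label{eq:rep}
\begin{split}
S^+(R,q)&=G(R,\pi_q)+(1-\pi_q)\beta_q(R),\\
S^-(R,q)&=G(R,\pi_q)-\pi_q\beta_q(R),
\end{split}
\end{align}
where $\beta_q(R)$ is a supergradient of $G(R,\cdot)$ at $\pi_q=\pi_q(R)$.
\end{enumerate}
If these hold and $G(R,\cdot)$ is strictly concave where it is finite for a.e.\ $R$, then $S$ is strictly proper relative to the copula densities in $\cM$.
\end{theorem}

The argument of Theorem~\ref{thm:one}(a) does not give (ii). A weight $\lambda(x)\lambda(x')$ that charges the pair $(x^1,x^2)$ also charges $(x^1,x^1)$ and $(x^2,x^2)$, where $S$ may be unbounded. The next lemma removes these diagonal terms by using propriety at $p$ and at $q$ together.

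Fix $p,q\in\cM$ and a set $O$ that serves for both. Let $T\subset O$ be a finite union of closed dyadic intervals. Then $p$ and $q$ are Lipschitz and bounded away from zero on $T^2$, and $\Delta=S(\cdot,q)-S(\cdot,p)$ is Lebesgue integrable on $T^4$. Let $\mathcal W$ be the set of bounded, nonnegative, symmetric measurable functions on $T^2$. Let $\mathcal W_1\subset\mathcal W$ consist of the products $(\lambda\otimes\lambda)(x,x')=\lambda(x)\lambda(x')$ with $\lambda\ge0$. For $u,v\in\mathcal W$ and $f\in\{p,q\}$, put
\[
B_f(u,v)=\int_{T^4}\Delta(z,z')f(z)f(z')\,u(x,x')\,v(y,y')\,\dd z\dd z'.
\]

\begin{lemma}\label{lem:key}
Let $\mathcal V$ be $\mathcal W_1$ or $\mathcal W$. If
\begin{align}\label{eq:two-sided}
B_p(u,v)\ge0\ge B_q(u,v)
\end{align}
for all $(u,v)\in\mathcal W_1\times\mathcal V$, then (\ref{eq:two-sided}) holds for all $(u,v)\in\mathcal W\times\mathcal V$. The same is true with the roles of $u$ and $v$ exchanged.
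\end{lemma}

\begin{proof}
Fix $v\in\mathcal V$ and put
\[
K(x,x')=\int_{T^2}\Delta(z,z')p(z)p(z')v(y,y')\,\dd y\dd y'.
\]
This kernel is symmetric and integrable, and $B_p(u,v)=\int Ku$. We show that $K\ge0$ a.e.

For large $n$, the set $T$ is a union of at most $2^n$ dyadic intervals $I$ of length $2^{-n}$. For each of them, choose $x_I\in I$ and put
\[
r_I(y)=\frac{p(x_I,y)}{q(x_I,y)},\qquad v_I=v\cdot(r_I\otimes r_I)\in\mathcal V.
\]
By the Lipschitz property, there is a constant $C$, independent of $n$ and $I$, such that
\[
|p(z)p(z')v(y,y')-q(z)q(z')v_I(y,y')|\le C2^{-n}
\]
for $x,x'\in I$ and $y,y'\in T$. Using both inequalities in (\ref{eq:two-sided}), we get
\[
0\le\int_{I\times I}K\le B_p(1_{I\times I},v)-B_q(1_{I\times I},v_I)
\le C2^{-n}\int_{(I\times T)^2}|\Delta|.
\]
The sets $(I\times T)^2$ are disjoint up to null sets, and their union has measure at most $2^{-n}$. Since $\Delta$ is integrable,
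\begin{align}\label{eq:diagonal}
2^n\sum_I\int_{I\times I}K\longrightarrow0.
\end{align}

Let $k_{II'}$ be the average of $K$ over $I\times I'$, and let $K_n$ be the step function with these values. Taking $u=\lambda\otimes\lambda$ with $\lambda=1_I+1_{I'}$ gives $k_{II'}\ge-(k_{II}+k_{I'I'})/2$. As $k_{II}\ge0$, it follows that
\[
\int\max(-K_n,0)\le4^{-n}\sum_{I,I'}\frac{k_{II}+k_{I'I'}}2\le2^n\sum_I\int_{I\times I}K.
\]
Now $K_n\to K$ in $L^1$, so (\ref{eq:diagonal}) gives $K\ge0$ a.e. This proves the first inequality in (\ref{eq:two-sided}) for all $u\in\mathcal W$. Exchanging $p$ and $q$ changes the sign of $\Delta$ and proves the second. Exchanging $x$ and $y$ proves the last statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i)$\Rightarrow$(ii). Let $\lambda,\mu$ be positive and smooth. Propriety at the density proportional to $\lambda\mu p$, together with homogeneity, gives
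\[
\int\Delta(z,z')p(z)p(z')\lambda(x)\lambda(x')\mu(y)\mu(y')\,\dd z\dd z'\ge0.
\]
In the same way, the integral with $q(z)q(z')$ in place of $p(z)p(z')$ is at most $0$. Every bounded nonnegative measurable function on $[0,1]$ is the a.e.\ limit of a bounded sequence of positive smooth functions. By dominated convergence, (\ref{eq:two-sided}) therefore holds on $\mathcal W_1\times\mathcal W_1$. Lemma~\ref{lem:key} extends it first to $\mathcal W\times\mathcal W_1$ and then to $\mathcal W\times\mathcal W$. As in (\ref{eq:expected}),
\[
B_p(u,v)=2\int_{\cR\cap T^4}(p^++p^-)\,(L_q-L_p)(R,\pi_p)\,u(x^1,x^2)\,v(y^1,y^2)\,\dd R.
\]
On $\cR\cap T^4$, the product $uv$ can be the indicator of any cube contained in that set. Lebesgue's differentiation theorem gives the inequality in (ii) a.e.\ on $\cR\cap T^4$. Let $T$ increase to $O$.

(ii)$\Rightarrow$(iii). The null sets in (ii) depend on $p$ and $q$, so we pass to a countable family. The measurable maps $\cR\to\mathbb R^2$ form a separable metric space under convergence in measure. Hence there is a countable $\cM_0\subset\cM$ such that, for each $q\in\cM$, the pair $S^\pm(\cdot,q)$ is the a.e.\ limit of $S^\pm(\cdot,q_n)$ for some $q_n\in\cM_0$. Define
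\[
G(R,t)=\inf_{f\in\cM_0}L_f(R,t).
\]
This function is measurable and concave in $t$. Fix $q\in\cM$. By the choice of $\cM_0$, for a.e.\ $R$ we have $G(R,t)\le L_q(R,t)$ for all $t$. By (ii), applied to the countably many pairs $(q,f)$, we also have $G(R,\pi_q)\ge L_q(R,\pi_q)$ a.e. Thus the line $L_q(R,\cdot)$ lies above $G(R,\cdot)$ and touches it at $\pi_q(R)$. This is (\ref{eq:rep}) with $\beta_q=S^+-S^-$.

(iii)$\Rightarrow$(i). We have $L_q(R,\pi_p)\ge G(R,\pi_p)=L_p(R,\pi_p)$ a.e. Apply (\ref{eq:expected}).

Finally, suppose that $G$ is strictly concave as stated and that $S(p,q)=S(p,p)$ for copula densities $p,q$. For a.e.\ $R$, the line $L_q(R,\cdot)$ then touches $G(R,\cdot)$ at both $\pi_p$ and $\pi_q$, so $\pi_p=\pi_q$. By continuity, $\Box\log(q/p)=0$ for every rectangle with corners in $O^2$. Fixing one corner gives $\log(q/p)=a(x)+b(y)$, and Lemma~\ref{lem:unique} applies.
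\end{proof}

For a finite, measurable $G$ that is concave in $t$, let $S_G$ be the score (\ref{eq:rep}) in which $\beta_q(R)$ is the right derivative of $G(R,\cdot)$ at $\pi_q(R)$. It is local and generally homogeneous. The proof of (iii)$\Rightarrow$(i) shows that it is proper on any class of positive densities on which its expectations are finite.

\begin{example}
The choice $G=-t\log t-(1-t)\log(1-t)$ gives the conditional KL score. The choice $G=t(1-t)$ gives the bounded score $S^+=(1-\pi_q)^2$, $S^-=\pi_q^2$, and $G=2\sqrt{t(1-t)}$ gives $S^\pm=\sqrt{q^\mp/q^\pm}$. Each may be multiplied by a weight $w(R)\ge0$.
\end{example}

\subsection{Locality}

In (\ref{eq:rep}), anything other than $\pi_q(R)$ can affect the score only through the choice of a supergradient at a kink of $G(R,\cdot)$. A weak continuity condition excludes even this.

\begin{corollary}\label{cor:local}
Let $S$ be a generally homogeneous proper two-point score on an invariant class $\cM$. Suppose that $\cM$ contains $q_u\propto qe^{uxy}$ for all $q\in\cM$ and $u\in\mathbb R$. Then $G$ can be taken finite, and the following hold for each $q\in\cM$.
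\begin{enumerate}
\item[(a)] For a.e.\ $u$, we have $S(\cdot,q_u)=S_G(\cdot,q_u)$ a.e.
\item[(b)] If $S(\cdot,q_u)\to S(\cdot,q)$ in measure as $u\downarrow0$, then $S(\cdot,q)=S_G(\cdot,q)$ a.e.
\end{enumerate}
\end{corollary}

\begin{proof}
For each $R$, the map $u\mapsto\pi_{q_u}(R)$ is an increasing bijection from $\mathbb R$ to $(0,1)$. For a.e.\ $R$, the value $G(R,\pi_{q_u})$ is finite for all integers $u$, so $G(R,\cdot)$ is finite by concavity. A finite concave function has countably many kinks, and (a) follows from Fubini's theorem. For (b), take $u_n\downarrow0$ such that $\beta_{q_{u_n}}\to\beta_q$ a.e. Supergradients at points that decrease strictly to $\pi_q(R)$ converge to the right derivative there.
\end{proof}

In particular, there is no two-point score of Hyv\"arinen type. On the positive smooth densities, consider a generally homogeneous proper two-point score that depends continuously on finitely many derivatives of $q$. By (b), it agrees a.e.\ with a score that uses no derivatives. The next example shows that this is special to two points.

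\begin{example}[A nonlocal three-point score]\label{ex:three}
Let $\cM$ be the class of positive smooth densities. Three observations are described by their sorted coordinates $x^1<x^2<x^3$, $y^1<y^2<y^3$ and a permutation $\sigma$ that matches them. Given the coordinates, $\sigma$ has probability $\pi_q(\sigma)\propto\prod_iq(x^i,y^{\sigma(i)})$. Fix a point $z_0$, put $\kappa(q)=\tanh\{\partial_x\partial_y\log q(z_0)\}$, and define
\[
S=\frac{1+\kappa(q)\operatorname{sgn}\sigma}{\pi_q(\sigma)}+\sum_{\sigma'}\log\pi_q(\sigma').
\]
This score is generally homogeneous and continuous along $q_u$. It is not local, since it changes when only $\partial_x\partial_y\log q$ near $z_0$ is changed.

Put $r_\sigma=\pi_p(\sigma)/\pi_q(\sigma)$. Each pair $(i,j)$ is matched by exactly one even and one odd permutation, so $\sum_\sigma\operatorname{sgn}\sigma\,\log r_\sigma=0$. Also $\sum_\sigma\operatorname{sgn}\sigma=0$. Under $p$, the conditional expectation of $S(\cdot,q)-S(\cdot,p)$ given the coordinates is therefore
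\[
\sum_\sigma\{1+\kappa(q)\operatorname{sgn}\sigma\}(r_\sigma-1-\log r_\sigma)\ge0.
\]
Hence $S$ is proper. The same calculation works with $z_0=(x^1,y^1)$.
\end{example}

\subsection{Propriety relative to copulas}

One might hope to find more local two-point scores by requiring propriety only for copula densities. Under a boundary condition, there are no more. Consider a score
\[
S^\pm(R,q)=s^\pm(R,\pi_q(R)),
\]
where $s^\pm(R,t)$ is measurable, continuous in $t$, and bounded when $t$ stays in a compact subset of $(0,1)$. Put $t_u=te^u/(te^u+1-t)$ and
\[
D(R,t,u)=t\{s^+(R,t_u)-s^+(R,t)\}+(1-t)\{s^-(R,t_u)-s^-(R,t)\}.
\]

\begin{theorem}\label{thm:copula}
Suppose that, for each $u$, the function $D(\cdot,\cdot,u)$ is bounded and $D(R,t,u)\to0$ for every $R$ as $t\to0$ and as $t\to1$. If $S$ is proper relative to the positive step copula densities, then $D(R,\cdot,\cdot)\ge0$ for a.e.\ $R$. Consequently, $S$ satisfies (i)--(iii) of Theorem~\ref{thm:main} on every invariant class on which its expectations are finite.
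\end{theorem}

The conditional KL score has $D=\log(te^u+1-t)-tu$, so it satisfies the boundary condition.

\begin{proof}
Fix $t$ and $u$. Take intervals $I_1<I_2$ and $J_1<J_2$ of a common length less than $1/2$, and let $I_0$ and $J_0$ be the complements of $I_1\cup I_2$ and $J_1\cup J_2$. Let $p$ take the values
\[
\begin{pmatrix}\alpha_0&\varepsilon&\varepsilon\\ \varepsilon&\alpha_1&\alpha_2\\ \varepsilon&\alpha_2&\alpha_1\end{pmatrix}
\]
on the sets $I_i\times J_j$, $0\le i,j\le2$. Choose the $\alpha_i$ so that $p$ is a copula density and $\alpha_1^2/(\alpha_1^2+\alpha_2^2)=t$. This is possible for small $\varepsilon>0$, and the $\alpha_i$ have positive limits as $\varepsilon\to0$. Let $q$ be the scaling of $p\exp(u1_{I_1\times J_1})$. By (\ref{eq:expected}),
\[
\int_\cR(p^++p^-)\,D\big(R,\pi_p,u\,\Box1_{I_1\times J_1}\big)\,\dd R\ge0.
\]
A rectangle contributes only if exactly one of its $x$-coordinates is in $I_1$ and exactly one of its $y$-coordinates is in $J_1$. Let the other two coordinates lie in $I_i$ and $J_j$. If $(i,j)$ is $(0,2)$ or $(2,0)$, then $p^\pm=O(\varepsilon)$. If $(i,j)=(0,0)$, then $\pi_p$ tends to $0$ or $1$. Letting $\varepsilon\to0$, we obtain by dominated convergence
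\[
\int_{I_1\times I_2\times J_1\times J_2}D(R,t,u)\,\dd R\ge0.
\]
Hence $D(R,t,u)\ge0$ a.e. Apply this to rational $(t,u)$ and use continuity. Condition (ii) of Theorem~\ref{thm:main} follows.
\end{proof}

\section{Properties of the estimator}

\subsection{The best accuracy of two-point scores}

Consider a model (\ref{eq:model}) in $\cP$ whose parameter $\theta$ ranges over an open interval. Put $H=\Box h$ and assume that $H$ is not a.e.\ zero. Let $\cM_h$ be the smallest invariant class containing the model. Each member of $\cM_h$ determines $\theta$, so a generally homogeneous two-point score on $\cM_h$ is simply a function $S_\theta(z,z')$. We require propriety only on $\cM_h$, which means that the true $\theta$ minimizes the expected score for all marginals occurring in $\cM_h$.

Let $Z_1,\dots,Z_n$ be independent with density $c=c_{\theta_0}$. As suggested in \cite{CS}, we use all pairs and let $\hat\theta$ minimize
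\[
\hat S(\theta)=\binom n2^{-1}\sum_{i<j}S_\theta(Z_i,Z_j).
\]
Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(c)$, and assume $h\in L^2(c)$.

\begin{definition}[Information of a score]
A score is differentiable if $(S_\theta-S_{\theta_0})/(\theta-\theta_0)$ has a limit $-\psi$ in $L^2(c\otimes c)$ as $\theta\to\theta_0$. We then put
\[
\varphi(z)=\mathbb E\,\psi(z,Z_1),\qquad \cI(S)=\frac{\langle\varphi,h\rangle^2}{\|\varphi\|^2},
\]
with $\cI(S)=0$ if $\varphi=0$.
\end{definition}

For a proper score, $1/\cI(S)$ is the usual sandwich variance of $\hat\theta$; this is explained after the proof below.

Let $\mathcal N$ be the closure in $L^2(c)$ of the functions $a(x)+b(y)$ with $a,b\in L^2[0,1]$, and let $\tilde h$ be the component of $h$ orthogonal to $\mathcal N$. Put $\cI_F=\|\tilde h\|^2$. For a regular model, this is the Fisher information. Indeed, $\partial_\theta\log c_\theta$ differs from $h$ by an additive function and is orthogonal to $\mathcal N$ because the marginals are fixed, so it equals $\tilde h$. We call $\cI(S)/\cI_F$ the efficiency of $S$.

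We have $\cI_F=\min_{g\in\mathcal N}\|h+g\|^2$. The best information of a proper two-point score is obtained by enlarging $\mathcal N$ to the closed convex cone
\[
\cG=\big\{g\in L^2(c):\ \Box g\ge0\text{ a.e.\ on }\{H\ge0\},\ \ \Box g\le0\text{ a.e.\ on }\{H\le0\}\big\}.
\]

\begin{theorem}\label{thm:best}
The supremum of $\cI(S)$ over all differentiable, generally homogeneous, proper two-point scores on $\cM_h$ is
\[
\cI_2=\min_{g\in\cG}\|h+g\|^2.
\]
The supremum is the same over the scores
\begin{align}\label{eq:weighted}
S_\theta^\pm(R)=w(R)\log\big(1+e^{\mp\theta H(R)}\big)\mp\theta v(R),
\end{align}
where $w>0$, the functions $(1+H^2)w$ and $v$ are bounded, and $v=0$ on $\{H\ne0\}$. Each of these scores is convex in $\theta$ and strictly proper relative to the model, and it satisfies
\[
\sqrt n(\hat\theta-\theta_0)\xrightarrow{\rm d}N(0,1/\cI(S)).
\]
\end{theorem}

When $H\ne0$ a.e., the scores (\ref{eq:weighted}) are weighted conditional KL scores.

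\begin{proof}
We begin with the upper bound. Take $\theta_n\downarrow\theta_0$ such that
\[
\Delta_n^\pm=\frac{S^\pm_{\theta_n}-S^\pm_{\theta_0}}{\theta_n-\theta_0}\longrightarrow-\psi^\pm\quad\text{a.e.}
\]
Write $\pi_n=\pi_{c_{\theta_n}}$ and $\pi_0=\pi_c$. Theorem~\ref{thm:main}(ii), used in both directions, gives
\[
\pi_0\Delta_n^++(1-\pi_0)\Delta_n^-\ \ge\ 0\ \ge\ \pi_n\Delta_n^++(1-\pi_n)\Delta_n^-\quad\text{a.e.}
\]
In the limit, $\pi_0\psi^++(1-\pi_0)\psi^-=0$. Subtracting the two sides gives $(\pi_n-\pi_0)(\Delta_n^+-\Delta_n^-)\le0$. Since $\pi_n-\pi_0$ has the sign of $H$, we get $H(\psi^+-\psi^-)\ge0$. These two facts say that
\begin{align}\label{eq:A}
A:=c^+\psi^+=-c^-\psi^-\quad\text{and}\quad AH\ge0\quad\text{a.e.}
\end{align}
For $g\in L^2(c)$, the symmetry of $\psi$ then gives
\begin{align}\label{eq:dual}
\langle\varphi,g\rangle=\tfrac12\,\mathbb E\big[\psi(Z_1,Z_2)\{g(Z_1)+g(Z_2)\}\big]=\int_\cR A\,\Box g\,\dd R.
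\end{align}
This is nonnegative for $g\in\cG$, and $h\in\cG$. Therefore
\[
0\le\langle\varphi,h\rangle\le\langle\varphi,h+g\rangle\le\|\varphi\|\,\|h+g\|,
\]
so $\cI(S)\le\|h+g\|^2$ for all $g\in\cG$.

For the lower bound, allow $w\ge0$ in (\ref{eq:weighted}). These scores satisfy Theorem~\ref{thm:main}(ii). Indeed, the first term is a weighted binary logarithmic score, and the second has conditional mean zero because $\pi_q=1/2$ on $\{H=0\}$ for all $q\in\cM_h$. Their first two derivatives in $\theta$ are bounded, so they are differentiable, with
\[
A=\frac{c^+c^-}{c^++c^-}\,wH+c^+v.
\]
Let $\mathcal K$ be the closure of the convex cone of the resulting functions $\varphi$. By (\ref{eq:dual}), a function $g$ satisfies $\langle\varphi,g\rangle\ge0$ for all $\varphi\in\mathcal K$ if and only if $g\in\cG$. For the ``only if'' part, take $(1+H^2)w$ to be the indicator of $\{H\,\Box g<0\}$ and $v=-1_{\{H=0\}}\operatorname{sgn}\Box g$.

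Thus the polar cone of $\mathcal K$ is $-\cG$. By Moreau's theorem \cite{Mor}, every vector in a Hilbert space is an orthogonal sum of an element of a given closed convex cone and an element of its polar. Hence
\[
h=\varphi_*-g_*,\qquad\varphi_*\in\mathcal K,\quad g_*\in\cG,\quad\langle\varphi_*,g_*\rangle=0.
\]
Here $\varphi_*\ne0$ because $-h\notin\cG$, and $\langle\varphi_*,h\rangle^2/\|\varphi_*\|^2=\|h+g_*\|^2$. By continuity, the scores (\ref{eq:weighted}) approach this value. Together with the upper bound, this proves the formula for $\cI_2$. Adding $\varepsilon/(1+H^2)$ to $w$ changes $\varphi$ by $O(\varepsilon)$, so we may require $w>0$. The score is then strictly proper relative to the model, since $H\ne0$ on a set of positive measure. Convexity in $\theta$ is clear.

It remains to prove asymptotic normality. For (\ref{eq:weighted}), direct differentiation and (\ref{eq:dual}) give
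\[
J:=\mathbb E\,\partial_\theta^2S_{\theta_0}(Z_1,Z_2)=2\int_\cR AH\,\dd R=2\langle\varphi,h\rangle>0.
\]
Also $\mathbb E\,\varphi(Z_1)=0$, by (\ref{eq:dual}) with $g=1$. The second derivative of $S_\theta$ is bounded and continuous in $\theta$. The law of large numbers and the central limit theorem for U-statistics \cite[Chapter 12]{vdV} therefore give, for fixed $u$,
\[
\sqrt n\,\hat S'(\theta_0+u/\sqrt n)=\sqrt n\,\hat S'(\theta_0)+Ju+o_P(1)\xrightarrow{\rm d}N(Ju,4\|\varphi\|^2).
\]
Since $\hat S$ is convex, a minimizer exists with probability tending to one, and the sign of this derivative locates it relative to $\theta_0+u/\sqrt n$. Hence $\sqrt n(\hat\theta-\theta_0)$ is asymptotically normal with mean zero and variance $4\|\varphi\|^2/J^2=1/\cI(S)$.
\end{proof}

For a general proper score, (\ref{eq:A}) reads $e^{\theta H}\psi_\theta^++\psi_\theta^-=0$. If the score is twice differentiable, differentiating this identity again gives $J=2\langle\varphi,h\rangle$. So the sandwich variance $4\|\varphi\|^2/J^2$ is $1/\cI(S)$, as claimed above.

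\begin{corollary}\label{cor:efficient}
We have $\cI_2=\cI_F$ if and only if $\langle\tilde h,g\rangle\ge0$ for all $g\in\cG$. If $h$ is bounded and $H>0$ a.e., this is equivalent to
\begin{align}\label{eq:concordance}
\int_0^x\!\!\int_0^y c\,\tilde h\ge0\qquad\text{for all }(x,y)\in[0,1]^2.
\end{align}
\end{corollary}

\begin{proof}
Since $\cG+\mathcal N=\cG$, we have $\cI_2=\min_{g\in\cG}\|\tilde h+g\|^2$. The minimum over a convex cone is attained at $0$ exactly under the stated condition.

Now let $h$ be bounded and $H>0$ a.e. The indicators of $[0,x]\times[0,y]$ lie in $\cG$, so (\ref{eq:concordance}) is necessary. Conversely, let $g\in\cG$, and let $g_n$ be obtained by averaging $g$ over dyadic squares with respect to Lebesgue measure. As $\log c$ is bounded, $g_n\to g$ in $L^2(c)$. The mixed differences of $g_n$ over adjacent squares are averages of $\Box g$, so they are nonnegative. Hence $g_n$ is an additive function plus a nonnegative combination of the indicators above. Condition (\ref{eq:concordance}) gives $\langle\tilde h,g_n\rangle\ge0$, and we let $n\to\infty$.
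\end{proof}

For a regular model, the integral in (\ref{eq:concordance}) is the $\theta$-derivative of the distribution function $C_\theta(x,y)$. For statistics such as $h=xy$ and $h=x^2y$, pairs can thus approach full efficiency at every $\theta$ exactly when $C_\theta$ increases pointwise with $\theta$.

\subsection{Gaussian copulas}

For Gaussian copulas, a single score attains the bound at every parameter value. We work in the coordinates $\xi=\Phi^{-1}(x)$ and $\eta=\Phi^{-1}(y)$, where $\Phi$ is the standard normal distribution function. Formulas (\ref{eq:expected}) and (\ref{eq:dual}) keep their form in these coordinates. Let $f_\Sigma$ be the centered normal density with covariance $\Sigma$. The model has density $f_\Sigma$ with unit variances and correlation $\rho$, and $h=\xi\eta$, $\theta=\rho/(1-\rho^2)$.

Describe a rectangle by its center $m\in\mathbb R^2$ and its half-sides $a,b>0$. Then $H=4ab$, and the two diagonal products of the density are
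\[
f_\theta^\pm\propto\exp\big(-m^\top\Sigma^{-1}m-d_\pm^\top\Sigma^{-1}d_\pm\big),\qquad d_\pm=(a,\pm b)^\top.
\]
With $\tau=(1-|\rho|)/2$, define
\begin{align}\label{eq:gauss}
A_\theta(R)=ab\,e^{-(a^2+b^2)/(2\tau)}f_{\Sigma-\tau\mathrm{Id}}(m),\qquad
S_\theta^\pm=\mp\int_0^\theta\frac{A_s}{f_s^\pm}\,\dd s.
\end{align}
This score is local, because $\theta=H^{-1}\log(q^+/q^-)$ on $\cM_h$.

\begin{theorem}\label{thm:gauss}
The score (\ref{eq:gauss}) is generally homogeneous and proper on $\cM_h$, and strictly proper relative to the Gaussian copulas. At every $\theta_0$ it is differentiable and satisfies $\cI(S)=\cI_F$.
\end{theorem}

\begin{proof}
Put $r=|\rho|$. The largest eigenvalue of $\Sigma^{-1}$ is $1/(2\tau)$. The matrix $\Sigma^{-1}-\frac12(\Sigma-\tau\mathrm{Id})^{-1}$ has eigenvalues $0$ and
\[
\gamma=\frac{2r}{(1+r)(1+3r)}<\frac1{2(1+r)}.
\]
Hence $A_\theta/f_\theta^\pm\le C(\theta)\,ab\,e^{\gamma|m|^2}$ with $C$ continuous. At any correlation $\rho'$, the density of a pair is at most a constant times $\exp\{-(|m|^2+a^2+b^2)/(1+|\rho'|)\}$. Since $\gamma<1/2$, all expected scores on $\cM_h$ are finite. Since $2\gamma<1/(1+r)$, dominated convergence gives differentiability, and the function $A$ in (\ref{eq:A}) is $A_{\theta_0}$.

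For $\theta\ne\theta_0$, the relation $f_s^+/f_s^-=e^{sH}$ gives
\[
\sum_\pm f_{\theta_0}^\pm\big(S_\theta^\pm-S_{\theta_0}^\pm\big)
=\int_{\theta_0}^\theta A_s\,\frac{f_{\theta_0}^+}{f_s^+}\,\big(e^{(s-\theta_0)H}-1\big)\,\dd s>0.
\]
This is Theorem~\ref{thm:main}(ii) with strict inequality, which proves both propriety statements.

Finally, let $g$ be smooth with compact support, so that $\Box g(R)$ is the integral of $\partial_\xi\partial_\eta g$ over $R$. Integrating first over $a$ and $b$, we find for $\zeta\in\mathbb R^2$ that
\[
\int_{\{R\ni\zeta\}}A_{\theta_0}\,\dd R\ \propto\ \int e^{-|\zeta-m|^2/(2\tau)}f_{\Sigma-\tau\mathrm{Id}}(m)\,\dd m\ \propto\ f_\Sigma(\zeta).
\]
Now use (\ref{eq:dual}), integration by parts and Plackett's identity $\partial_\xi\partial_\eta f_\Sigma=\partial_\rho f_\Sigma$ \cite{Pla}. They give
\[
\langle\varphi,g\rangle=C\int f_\Sigma\,\partial_\xi\partial_\eta g=C\int g\,\partial_\rho f_\Sigma
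\]
with $C>0$ independent of $g$. So $\varphi=C\,\partial_\rho\log f_\Sigma$ is a positive multiple of $\tilde h$, and $\cI(S)=\|\tilde h\|^2$.
\end{proof}

\subsection{A model in which all two-point scores are inefficient}

In general, no choice of score guarantees even a fixed fraction of the Fisher information. Divide the square into $3\times3$ equal cells, and index their three cyclic diagonals by $d(x,y)=\lfloor3y\rfloor-\lfloor3x\rfloor\bmod3$.

\begin{theorem}\label{thm:bad}
Let $h(x,y)=h_{d(x,y)}$ with $(h_0,h_1,h_2)=(1,0,-2)$. Then for every $\theta_0\ge0$,
\[
\cI_2\le48\,e^{-2\theta_0}\,\cI_F.
\]
\end{theorem}

\begin{proof}
Put $\nu_d=e^{\theta_0h_d}/\sum_je^{\theta_0h_j}$. The copula density is $3\nu_d$ on diagonal $d$, and $d$ is independent of each single coordinate. Hence $\tilde h=h-\sum_d\nu_dh_d$ and
\[
\cI_F=\sum_{d<j}\nu_d\nu_j(h_d-h_j)^2\ge\nu_0\nu_1.
\]
Let $g=g_{d(x,y)}$ and $\bar g=(g_0+g_1+g_2)/3$. If the two $x$-coordinates or the two $y$-coordinates of $R$ lie in the same third of $[0,1]$, then $\Box g=0$. Any two distinct residues modulo $3$ are consecutive. So for every other rectangle,
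\[
\Box g=\pm(2g_d-g_{d+1}-g_{d-1})=\pm3(g_d-\bar g),
\]
where the sign and $d$ depend only on $R$. Take $(g_0,g_1,g_2)=(-1,0,-2)$. Then $g-\bar g=(0,1,-1)$ and $h-\bar h=(4,1,-5)/3$, so $g\in\cG$. Since $h+g=(0,0,-4)$, Theorem~\ref{thm:best} gives $\cI_2\le16\nu_2$. To finish, note that $\nu_2/\nu_1=e^{-2\theta_0}$ and $\nu_0\ge1/3$.
\end{proof}

\begin{example}[Three points remove the loss]
In the same model, define a three-point score as follows. If the observations occupy the three cells of one diagonal $d$, let
\[
S_\theta=\sum_{j\ne d}\frac{\nu_d^3+\nu_j^3}{\nu_d^2\nu_j^2}\,\log\big(1+e^{3\theta(h_j-h_d)}\big),
\]
with $\nu$ fixed at its value for $\theta_0$. Otherwise let $S_\theta=0$. This is a positive combination of binary logarithmic scores, each comparing two matchings of the same coordinates. It is therefore local, generally homogeneous and proper. For $z$ on diagonal $d$,
\[
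-\mathbb E\,\partial_\theta S_{\theta_0}(z,Z_1,Z_2)
=2\Big(\frac{\nu_d}3\Big)^2\sum_{j\ne d}\frac{3\nu_j(h_d-h_j)}{\nu_d^2}=\frac23\,\tilde h(z).
\]
So the analogue of $\varphi$ is proportional to $\tilde h$, and the score is fully efficient at $\theta_0$.
\end{example}

\section{Conclusions}

We have determined the generally homogeneous proper scores on one and two observations, and their best accuracy in one-parameter models. When $H\ne0$ a.e., weighted conditional KL scores come arbitrarily close to that accuracy. It can equal the Fisher information, and it can also be an arbitrarily small fraction of it.

We have not classified scores on three or more observations. Example~\ref{ex:three} shows that they need not be local, and for four observations a simple test of propriety is unlikely to exist. To see this, multiply the conditional KL score of $(z^1,z^2)$ by a symmetric step function $k(x^3,x^4)$ and symmetrize. This multiplies the divergence by $\iint k(x,x')p_1(x)p_1(x')\dd x\dd x'$, where $p_1$ is the first marginal of $p$. The resulting score is proper on the positive smooth densities exactly when the matrix of values of $k$ is copositive, and testing copositivity is co-NP-complete \cite{MK}.

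The best weights in Theorem~\ref{thm:best} may depend on $\theta_0$ and on the normalizing functions, and we have not studied how to choose them from data. We also leave open vector parameters in Theorem~\ref{thm:best}, copulas of higher dimension, and whether (\ref{eq:concordance}) holds for $h=xy$ at every $\theta$.

\end{document}
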